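\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb R}
\def\E{\mathbf E}
\def\Pr{\mathbf P}
\def\cF{\mathcal F}
\def\cE{\mathcal E}
\def\cN{\mathcal N}
\def\KL{\mathrm{KL}}
\def\one{\mathbf 1}
\def\eps{\varepsilon}
\def\ba{\bm a}\def\bb{\bm b}\def\bd{\bm d}\def\be{\bm e}
\def\bg{\bm g}\def\bh{\bm h}\def\bo{\bm o}\def\bp{\bm p}
\def\bq{\bm q}\def\bs{\bm s}\def\bu{\bm u}\def\bv{\bm v}
\def\bx{\bm x}\def\bX{\bm X}\def\bS{\bm S}\def\bZ{\bm Z}
\def\bz{\bm z}\def\bzeta{\bm\zeta}\def\bxi{\bm\xi}\def\bphi{\bm\phi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Order-Optimal Aerial Target Encirclement and Interception\\
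with One or More Noisy Range Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $n\ge1$ double-integrator guardians must hold a prescribed shape of
radius $r\ge0$ around a randomly accelerating target in 3D, using squared
distances with Gaussian noise of variance $\sigma$. Liu et al.\ bounded the
mean square errors for two guardians. We show that one guardian suffices and
determine the order of the optimal error. Suppose that the shape is
persistently non-coplanar and uses at most half of the input bound $U$, and
that the target's acceleration is a martingale difference sequence of known
intensity $W$. Then the steady-state mean square estimation and encirclement
errors can be kept below a constant times
\[
W+W^4U^{-6}+\min\big\{(\sigma/n)^{3/7}W^{1/7},\
(\sigma/n)^{3/4}W^{1/4}r^{-3/2}\big\}.
\]
Without an input bound, two moments of the acceleration suffice, and
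convergence is global and exponential. Under a hard bound we require a moment
of order above five. If the acceleration contains independent isotropic
Gaussian white noise of intensity comparable to $W$, no causal strategy has an
encirclement error of smaller order. For a fixed periodic shape with $r>0$ and
i.i.d.\ $\cN(0,wI)$ accelerations, we also find the exact optimal constant as
$w\to0$.
\end{abstract}

\section{Introduction}

Small aerial vehicles can guard a site by surrounding an intruder and closing
in on it. Range sensors suit this task because they are light and need little
processing. One range reading, however, only places the intruder on a sphere.
A guardian must therefore move in order to see, and the motion that helps it
to see competes with the motion that brings it close.

For a target of constant velocity, a single range suffices. The quadratic
terms of the measurement can be treated as additional states, which gives a
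linear time-varying system \cite{batista,hamel}. Circumnavigation by one agent
has been established for slowly drifting targets \cite{shames}, and in the
plane for targets of bounded speed and acceleration \cite{dong}. Recent
multi-agent designs add safety constraints \cite{singh} or use bearings to the
target \cite{xliu}. Random acceleration creates a further difficulty. It
enters a squared range multiplied by the distance to the target, so the
effective noise grows when tracking is poor.

Two guardians can remove this effect by subtracting their squared ranges. This
is the basis of the anti-synchronization (AS) designs in
\cite{liu23,liu25a,liu25}, where the guardians fly on opposite sides of the
target. The closest work is that of Liu, Yuan, Nguyen, Meng and Xie
\cite{liu25}. For a target with Gaussian-mixture acceleration, their Theorems~1
and~3 state that the Kalman filter error and the AS encirclement error are
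exponentially bounded in mean square. That design needs two sensors and a link
between them. Its bounds involve unspecified covariance constants and are not
compared with a lower bound. Its differenced observation carries no
information once the two guardians meet, and its controller attenuates large
inputs without bounding them. The results on hard input bounds in
\cite{ramponi,mishra} do not apply here, since they require linear observations
and a Lyapunov stable plant.

We study the engagement of the hostile target in the model of \cite{liu25}. The
escort phase of that paper and its switching logic are not considered.
Throughout, the noise levels are known. For the upper bounds, the shape is
persistently non-coplanar and uses at most half of the available input, and the
target's acceleration is a martingale difference sequence. We make three
contributions.

Firstly, we obtain global exponential mean square boundedness with any number
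of guardians, including one, and for any radius, including zero
(Theorem~\ref{th:free}). With unconstrained inputs, only bounded conditional
second moments of the acceleration are needed. Given a moment of order above
five, we also obtain a steady-state bound under a hard input constraint
(Theorem~\ref{th:sat}). Both bounds are explicit in the team size, the radius,
the input limit and the two noise levels.

Secondly, we prove that the order of the encirclement error is optimal in all
five parameters simultaneously, over all causal strategies, when the
acceleration contains a comparable independent Gaussian white component
(Theorem~\ref{th:lower}). This covers the target model of \cite{liu25}.

Finally, for a fixed periodic shape of positive radius and isotropic Gaussian
accelerations of vanishing variance, we determine the optimal encirclement
error together with its constant (Theorem~\ref{th:exact}).

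Several ideas are borrowed. Regressing out a quadratic polynomial in time is a
batch form of the state augmentation in \cite{batista,hamel}. The adaptation of
our block length follows the zooming principle of quantized control
\cite{brockett,kostina}. The conflict between probing and tracking is classical
in extremum control \cite{jacobs}, and the fact that queries near the minimum of
a quadratic carry little information drives the lower bounds in \cite{shamir}.
Theorem~\ref{th:exact} uses a form of the van Trees inequality \cite{gill} and
the one-step improvement of a preliminary estimate \cite{vaart}. Its constant
is the familiar steady-state variance of a linear tracking filter
\cite{barshalom}. What we prove is that this value is optimal, and globally
attainable, in the nonlinear closed loop.

Section~2 states the model and the problem. Section~3 gives the design and all
proofs. Section~4 evaluates the results on examples, and Section~5 concludes.

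\emph{Notations:} $\|\cdot\|$ is the Euclidean norm and $I$ is the identity
matrix. For $\bx=(\ba,\bb)\in\R^3\times\R^3$ and an integer $N\ge1$, put
$\|\bx\|_N=(\|\ba\|^2+N^2\|\bb\|^2)^{1/2}$. The relative entropy between the
laws of two random variables is $\KL(\cdot\,\|\,\cdot)$. The letters $c,C$
denote positive constants that may change from line to line. Unless stated
otherwise, they depend only on the excitation constants $M,\alpha$ and the
moment orders $\kappa,\nu$ introduced below, and not on $n,r,U,W,\sigma$.

\section{System Model and Problem Formulation}

\subsection{System Model}

Guardian $i\in\{1,\dots,n\}$ has state $\bX_i=(\bp_i,\bv_i)\in\R^6$, and the
target has state $\bar\bX=(\bar\bp,\bar\bv)\in\R^6$. They obey
\begin{equation}\label{eq:model}
\bX_i(k+1)=A\bX_i(k)+B\bu_i(k),\qquad
\bar\bX(k+1)=A\bar\bX(k)+B\bar\bu(k),
\end{equation}
where
\[
A=\begin{bmatrix}I&I\\ \bm0&I\end{bmatrix},\qquad
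B=\begin{bmatrix}\frac12I\\ I\end{bmatrix},\qquad
\|\bu_i(k)\|\le U\in(0,\infty].
\]
The sampling period is one. A period $t$ reduces to this case on multiplying
velocities by $t$ and accelerations by $t^2$. The initial states of the
guardians are deterministic and known.

The relative position $\bq_i=\bp_i-\bar\bp$ should follow a given
deterministic \emph{encirclement shape} $\bzeta_i(k)=r\bz_i(k)$, where $r\ge0$
and $\|\bz_i(k)\|\le1$. By \emph{interception} we mean the case $r=0$, in
which all guardians are to stay on the target.

\begin{assumption}\label{as:shape}
(a) There are an integer $M\ge1$ and $\alpha>0$ such that, for all $k\ge0$,
$\beta_0\in\R$ and $\bm\beta\in\R^3$,
\[
\frac1{nM}\sum_{j=k}^{k+M-1}\sum_{i=1}^n
\big(\beta_0+\bm\beta^\top\bz_i(j)\big)^2
\ge\alpha\big(\beta_0^2+\|\bm\beta\|^2\big).
\]
(b) Each $\bzeta_i$ is the position component of a trajectory
$\bZ_i(k+1)=A\bZ_i(k)+B\bu_i^*(k)$ with $\|\bu_i^*(k)\|\le U/2$.
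\end{assumption}

Part (a) says that the points of the shape in a window of length $M$ do not
lie close to one plane. For an AS pair, $\bz_1=-\bz_2$, the cross terms cancel
and (a) is equivalent to the persistent excitation assumption of \cite{liu25}.
Part (b) always holds if $U=\infty$. Neither part restricts the problem if
$r=0$, because $\bz_i$ can then be chosen freely.

\subsection{Problem Formulation}

Guardian $i$ measures
\begin{equation}\label{eq:meas}
y_i(k)=\|\bq_i(k)\|^2+\eta_i(k).
\end{equation}
Let $(\cF_k)$ be a filtration such that $\bar\bX(0)$ is $\cF_0$-measurable,
while $\bar\bu(k)$ and $\bm\eta(k)=(\eta_i(k))_i$ are $\cF_{k+1}$-measurable.
The vector $\bm\eta(k)$ is independent of $\cF_k$ and has law
$\cN(0,\sigma I)$, with $\sigma>0$.

\begin{assumption}\label{as:noise}
For some $\kappa\ge2$ and $W>0$ we have $\E\|\bar\bX(0)\|^\kappa<\infty$ and
\[
\E\big(\bar\bu(k)\mid\cF_k\big)=0,\qquad
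\E\big(\|\bar\bu(k)\|^\kappa\mid\cF_k\big)\le W^{\kappa/2},\qquad k\ge0 .
\]
\end{assumption}

The law of the acceleration may thus depend on the past motion of the
guardians. A \emph{strategy} chooses each $\bu_i(k)$, subject to the input
bound, as a measurable function of all measurements up to time $k$ and
possibly of an independent random seed.

\begin{problem}
Let $\be_i=\bq_i-\bzeta_i$ be the encirclement error. Find a strategy, and an
estimate of $\bar\bX$ with bounded mean square error, that make
\[
J=\limsup_{k\to\infty}\ \max_i\ \E\|\be_i(k)\|^2
\]
as small as possible. Denote the infimum of $J$ over all strategies by $J^*$.
\end{problem}

For an AS pair, $\bq_1+\bq_2=\be_1+\be_2$. Hence the steady-state mean square
AS error of \cite{liu25} is at most $4J$. Our results are expressed through
\begin{equation}\label{eq:E}
\cE(W)=W+\frac{W^4}{U^6}
+\min\Big\{\Big(\frac\sigma n\Big)^{3/7}W^{1/7},\
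\Big(\frac\sigma n\Big)^{3/4}\frac{W^{1/4}}{r^{3/2}}\Big\},
\end{equation}
with the conventions $1/\infty=0$ and $1/0=\infty$.

\section{Estimator and Controller Design}

The team runs two virtual copies of the dynamics \eqref{eq:model}: a center
$\bX_c=(\bp_c,\bv_c)$ with input $\bu_c$, and a probing state $\bS$ with input
$\bu_s$. The guardians fly
\begin{equation}\label{eq:fly}
\bX_i=\bX_c+\bZ_i+\bS,\qquad \bu_i=\bu_c+\bu_i^*+\bu_s .
\end{equation}
The center also serves as the estimate of the target state. Its error is
$\bx=(\ba,\bb)=\bar\bX-\bX_c$.

Time is divided into blocks. A block has length $2N$, where $N$ may change from
one block to the next. Put $\eps_N=(WN^3)^{1/2}$. We shall use the elementary
inequalities
\begin{equation}\label{eq:norms}
\|A^j\bx\|_N\le3\|\bx\|_N\quad(0\le j\le2N),\qquad
\|\bx\|_N\le\|\bx\|_{N'}\le\frac{N'}N\|\bx\|_N\quad(N\le N').
\end{equation}
The design has two constants, $K\ge2$ and an integer $L\ge2$. They are fixed in
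Section~\ref{sec:conv}.

\subsection{Range-based State Estimation}

Consider a block that starts at time $k$ with $\bS(k)=0$. During its first
half, $0\le j<N$, we set $\bu_c(k+j)=0$ and write $\tau_j=j/N$. Let
\[
\bm\chi(\tau)=(1-\cos2\pi\tau,\ 1-\cos4\pi\tau,\ 1-\cos6\pi\tau)^\top .
\]
We define an amplitude $R$ and exciting positions $\bs_i(j)$ in one of two
ways.

\textbf{Mode 1:} If $r\ge K\eps_N$, set $R=r$, $\bu_s=0$ and
$\bs_i(j)=\bzeta_i(k+j)$.

\textbf{Mode 2:} If $r<K\eps_N$, set $R=K^2\eps_N$ and
$\bu_s(k+j)=RN^{-2}\bm\chi''(\tau_j)$. For every $i$, let $\bs_i(j)$ be the
position component of $\bS(k+j)$.

The remaining offset $\bo_i(j)=\bp_i(k+j)-\bp_c(k+j)-\bs_i(j)$ is zero in
Mode~1 and equals $\bzeta_i(k+j)$ in Mode~2. In both modes,
\begin{equation}\label{eq:R}
R\ge\max\{r,K\eps_N\},\qquad \|\bo_i(j)\|\le2R/K .
\end{equation}
The factor $2$ leaves room for an extra offset of size $r/K$, which is used
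only in Theorem~\ref{th:exact}.

Define the observations, the regressors and their Gramian by
\begin{gather*}
Y_i=\tfrac12\big(\|\bp_i-\bp_c\|^2-y_i\big),\qquad
\bphi_i(j)=\big(\bs_i(j)/R,\ \tau_j\bs_i(j)/R,\ 1,\ \tau_j,\ \tau_j^2\big)
\in\R^9,\\
G=\langle\bphi\bphi^\top\rangle ,
\end{gather*}
where $\langle\cdot\rangle$ is the average over the $n$ guardians and the first
$N$ times of the block. Lemma~\ref{lem:gram} will show that $G$ is invertible
for $N\ge N_*$. Write the first six entries of $G^{-1}\langle\bphi Y\rangle$ as
$R(\tilde\ba,N\tilde\bb)$, and put $\tilde\bx=(\tilde\ba,\tilde\bb)$. Our
estimate $\hat\bx$ of $\bx(k)$ is the radial projection of $\tilde\bx$ onto the
ball
\begin{equation}\label{eq:clip}
\{\bx:\|\bx\|_N\le\Lambda\},\qquad \Lambda=7|\langle y\rangle|^{1/2}+42R .
\end{equation}

\begin{remark}
The error of $\tilde\bx$ is quadratic in the target's acceleration. The
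projection replaces this by linear growth, which is why two moments suffice in
Theorem~\ref{th:free}.
\end{remark}

\subsection{Anti-Target Control with Bounded Inputs}

\begin{lemma}[Steering]\label{lem:steer}
Let $N\ge2$ and $\bx=(\ba,\bb)\in\R^6$. There are inputs of norm at most
$10\|\bx\|_N/N^2$ that take \eqref{eq:model} from $0$ to $\bx$ in $N$ steps.
All intermediate states have $\|\cdot\|_N$-norm at most $12\|\bx\|_N$.
\end{lemma}

\begin{proof}
Put $t_j=(N-1)/2-j$ and
$\bu(j)=\bb/N+t_j(\ba-N\bb/2)/\sum_{l<N}t_l^2$. Since $\sum t_j=0$, the final
velocity is $\sum\bu(j)=\bb$ and the final position is
$\sum(t_j+N/2)\bu(j)=\ba$. From $|t_j|\le N/2$ and
$\sum t_l^2=N(N^2-1)/12\ge N^3/16$ we get
$N^2\|\bu(j)\|\le8\|\ba\|+5N\|\bb\|\le10\|\bx\|_N$. Intermediate positions are
then at most $5\|\bx\|_N$ in norm, and velocities at most $10\|\bx\|_N/N$.
\end{proof}

We initialize $\bS(0)=0$ and $\bX_c(0)=\bX_1(0)-\bZ_1(0)$. If $n\ge2$, the other
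guardians first remove their known deviations from \eqref{eq:fly}. By
Lemma~\ref{lem:steer} this takes a deterministic number of steps with extra
inputs at most $U/2$, because $\|A^N\bx\|_N/N^2\to0$ for fixed $\bx$. Time is
counted from the end of this maneuver.

Let $N_0$ be the least integer $N\ge N_*$ such that
\begin{equation}\label{eq:N0}
nN\eps_N^2(r^2+\eps_N^2)\ge\sigma,\qquad K^3\eps_N\le UN^2 .
\end{equation}
Both conditions persist for all larger $N$. The first holds once
$nW^2N^7\ge\sigma$ or $nWr^2N^4\ge\sigma$. The second holds once
$N\ge K^6W/U^2$. Consequently,
\begin{equation}\label{eq:eps0}
\eps_{N_0}^2=WN_0^3\le CK^{18}\cE(W).
\end{equation}

Each block has a level $\ell\ge0$, and the first has level $0$. A block of level
$\ell$ uses $N=N_\ell=L^\ell N_0$ and the threshold $D_\ell=UN_\ell^2/240$. In
its second half, $\bu_s$ consists of the inputs of Lemma~\ref{lem:steer} for the
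state $-A^N\bS(k+N)$, so that $\bS(k+2N)=0$. The center is controlled as
follows.

\textbf{Case 1:} If $\|\hat\bx\|_N\le D_\ell$, then $\bu_c$ consists of the
inputs of Lemma~\ref{lem:steer} for the state $A^{2N}\hat\bx$. The next level is
$\max\{\ell-1,0\}$.

\textbf{Case 2:} If $\|\hat\bx\|_N>D_\ell$, then $\bu_c=0$. The next level is
$\ell+1$.

If $U=\infty$, Case~1 always applies and the level stays at $0$. If $U<\infty$,
Lemma~\ref{lem:steer}, \eqref{eq:norms} and \eqref{eq:N0} give
$\|\bu_c\|\le30D_\ell/N^2=U/8$ and $\|\bu_s\|\le CK^2\eps_N/N^2\le CU/K$. For
$K$ large, every sample path therefore satisfies
\begin{equation}\label{eq:input}
\|\bu_i(k)\|\le3U/4 .
\end{equation}

\subsection{Convergence Analysis}\label{sec:conv}

Assumptions~\ref{as:shape} and~\ref{as:noise} are in force in this subsection.
The constants in the next two lemmas do not depend on $K$ or $L$.

\begin{lemma}[Uniform observability]\label{lem:gram}
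There is $N_*\ge2$, depending only on $M$ and $\alpha$, such that for $N\ge N_*$
both modes satisfy $\|\bs_i(j)\|\le4R$ and $G\ge cI$.
\end{lemma}

\begin{proof}
In Mode~1, $\|\bs_i(j)\|\le R$. For a unit vector $\bm c\in\R^9$ we have
$\bm c^\top\bphi_i(j)=\beta_0(\tau_j)+\bm\beta(\tau_j)^\top\bz_i(k+j)$, where
$\beta_0$ is quadratic, $\bm\beta$ is affine, and their coefficients are the
entries of $\bm c$. Split the times into $\lfloor N/M\rfloor$ windows of length
$M$ and discard the remainder. Freezing $\tau_j$ at the start of its window
changes each squared term by $O(M/N)$. Assumption~\ref{as:shape}(a) and a
Riemann sum approximation give
\[
\bm c^\top G\bm c\ge
\alpha\int_0^1\big(\beta_0(\tau)^2+\|\bm\beta(\tau)\|^2\big)\,d\tau-O(M/N),
\]
uniformly in $\bm c$, $k$ and $n$. The integral is a fixed positive definite
quadratic form in $\bm c$.

In Mode~2, since $\bm\chi(0)=\bm\chi'(0)=0$,
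\[
\bs_i(j)/R=N^{-2}\sum_{l<j}(j-l-\tfrac12)\bm\chi''(\tau_l)
=\bm\chi(\tau_j)+O(1/N).
\]
Here $\|\bm\chi\|\le2\sqrt3<4$. As $N\to\infty$, $G$ converges to the Gram matrix
in $L^2[0,1]$ of the nine functions $(\bm\chi,\tau\bm\chi,1,\tau,\tau^2)$. They
span the same space as $1,\tau,\tau^2,\cos2\pi l\tau,\tau\cos2\pi l\tau$ for
$l=1,2,3$, and so they are linearly independent.
\end{proof}

For a block starting at time $k$, write $\bx=(\ba,\bb)=\bx(k)$ and
\[
\Delta=\|\hat\bx-\bx\|_N,\qquad
H=\max_{j\le2N}\Big\|\sum_{l<j}A^{j-1-l}B\bar\bu(k+l)\Big\|_N .
\]

\begin{lemma}[Relative accuracy]\label{lem:est}
On the $\cF_k$-measurable event that a block with half-length $N\ge N_0$ starts
at time $k$,
\begin{equation}\label{eq:est}
\E(H^\kappa\mid\cF_k)\le C\eps_N^\kappa,\qquad
\E(\Delta^\kappa\mid\cF_k)\le
C\big(K^{-\kappa}\|\bx\|_N^\kappa+\eps_N^\kappa\big).
\end{equation}
This holds for any offsets $\bo_i(j)$ that satisfy \eqref{eq:R}, including
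offsets that depend on the measurements.
\end{lemma}

\begin{proof}
Put $\bxi=\langle\bphi\eta\rangle$. We first prove the pathwise inequality
\begin{equation}\label{eq:path}
\Delta\le C\Big[\Big(\frac1K+\frac HR\Big)\|\bx\|_N+H+\frac{\|\bxi\|}R\Big].
\end{equation}
For $j<N$ we have $\bar\bp(k+j)-\bp_c(k+j)=\ba+j\bb+\bm m(j)$ with
$\|\bm m(j)\|\le H$. Expanding \eqref{eq:meas} gives
\begin{align*}
Y_i(k+j)&=\bs_i^\top(\ba+j\bb)-\tfrac12\|\ba+j\bb\|^2+\varrho_i(j)
-\tfrac12\eta_i(k+j),\\
\varrho_i(j)&=\bo_i^\top(\ba+j\bb)+(\bs_i+\bo_i-\ba-j\bb)^\top\bm m
-\tfrac12\|\bm m\|^2 .
\end{align*}
The first two terms of $Y_i$ form a linear combination of the entries of
$\bphi_i(j)$, whose first six coefficients are $R(\ba,N\bb)$. Also
$\|\bs_i+\bo_i\|\le5R$ and $\|\ba+j\bb\|\le\sqrt2\|\bx\|_N$. By
Lemma~\ref{lem:gram} and \eqref{eq:R},
\begin{equation}\label{eq:raw}
\|\tilde\bx-\bx\|_N\le
C\Big[\Big(\frac1K+\frac HR\Big)\|\bx\|_N+H+\frac{H^2}R+\frac{\|\bxi\|}R\Big].
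\end{equation}

Next we compare $\Lambda$ with $\|\bx\|_N$. The numbers $\tau_j$ have mean
$\bar\tau\le1/2$ and variance at least $1/16$. Hence
$\langle\|\ba+j\bb\|^2\rangle\ge\|\ba+\bar\tau N\bb\|^2+\|N\bb\|^2/16$, and
\[
\|\bx\|_N\le\|\ba+\bar\tau N\bb\|+\tfrac32\|N\bb\|
\le7\langle\|\ba+j\bb\|^2\rangle^{1/2}.
\]
By the triangle inequality, $\langle\|\ba+j\bb\|^2\rangle^{1/2}$ and
$\langle\|\bq\|^2\rangle^{1/2}$ differ by at most $5R+H$. Since
$\langle\eta\rangle$ is an entry of $\bxi$, the numbers
$\langle\|\bq\|^2\rangle^{1/2}$ and $|\langle y\rangle|^{1/2}$ differ by at most
$\|\bxi\|^{1/2}\le R+\|\bxi\|/R$. Therefore
\begin{equation}\label{eq:Lambda}
\|\bx\|_N\le\Lambda+7\big(H+\|\bxi\|/R\big),\qquad
\Lambda\le C\big(\|\bx\|_N+R+H+\|\bxi\|/R\big).
\end{equation}
Suppose that $H\le R$. The projection onto \eqref{eq:clip} is nonexpansive, so
$\Delta\le\|\tilde\bx-\bx\|_N+7(H+\|\bxi\|/R)$. As $H^2/R\le H$, \eqref{eq:raw}
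gives \eqref{eq:path}. If instead $H>R$, then
$\Delta\le\Lambda+\|\bx\|_N\le C(\|\bx\|_N+H+\|\bxi\|/R)$, and \eqref{eq:path}
follows from $1<H/R$.

It remains to take moments. Each position increment in \eqref{eq:model} is the
mean of two consecutive velocities, so
$H\le3N\max_{j\le2N}\|\sum_{l<j}\bar\bu(k+l)\|$. The Burkholder--Davis--Gundy
inequality \cite{burkholder} bounds the $\kappa$th conditional moment of this
maximum by
$C\,\E\big((\sum_{l<2N}\|\bar\bu(k+l)\|^2)^{\kappa/2}\mid\cF_k\big)$. By
Minkowski's inequality this is at most $C(NW)^{\kappa/2}$, which proves the first
bound in \eqref{eq:est}. Given $\cF_k$, the vector $\bxi$ is centered Gaussian
with covariance $\sigma G/(nN)$. By \eqref{eq:R} and \eqref{eq:N0},
$\sigma/(nNR^2)\le2\eps_N^2$ and $\eps_N/R\le1/K$. The second bound now follows
from \eqref{eq:path}.
\end{proof}

Let $N(k)$ be the half-length of the block containing time $k$, and define
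\[
Q(k)=\|\bx(k)\|_{N_0}+\eps_{N(k)} .
\]
The position component of $\bS(k)$ has norm at most $CK^2\eps_{N(k)}$. Thus $Q$
dominates both errors of interest:
\begin{equation}\label{eq:dom}
\|\bar\bX(k)-\bX_c(k)\|\le Q(k),\qquad \|\be_i(k)\|\le CK^2Q(k).
\end{equation}
Within a block, Lemma~\ref{lem:steer} and \eqref{eq:norms} give
$\|\bx(k+j)\|_N\le3\|\bx\|_N+H+36\|\hat\bx\|_N$. By Lemma~\ref{lem:est},
\begin{equation}\label{eq:within}
\E\big(Q(k+j)^\nu\mid\cF_k\big)\le C\big(\|\bx\|_N^\nu+\eps_N^\nu\big),
\qquad 0\le j<2N,\quad 2\le\nu\le\kappa .
\end{equation}
At the end of the block,
\begin{equation}\label{eq:end}
\|\bx(k+2N)\|_N\le
\begin{cases}
3\Delta+H&\text{in Case 1},\\
3\|\bx\|_N+H&\text{in Case 2}.
\end{cases}
\end{equation}

\begin{theorem}\label{th:free}
Let $n\ge1$, $r\ge0$ and $U=\infty$, and let Assumptions~\ref{as:shape}
and~\ref{as:noise} hold with $\kappa\ge2$. For a suitable $K$ depending only on
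$M,\alpha,\kappa$,
\[
\E\,Q(k)^\kappa\le
C\Big(2^{-k/(2N_0)}\,\E\|\bx(0)\|_{N_0}^\kappa+\cE(W)^{\kappa/2}\Big),
\qquad k\ge0 .
\]
In particular, for $\kappa=2$, the mean square estimation and encirclement errors
converge exponentially to a region bounded by $C\cE(W)$.
\end{theorem}

\begin{proof}
All blocks have level $0$ and fall under Case~1. By \eqref{eq:end} and
Lemma~\ref{lem:est},
\[
\E\|\bx(k+2N_0)\|_{N_0}^\kappa\le
CK^{-\kappa}\E\|\bx(k)\|_{N_0}^\kappa+C\eps_{N_0}^\kappa
\]
at each block start $k$. Fix $K$ with $CK^{-\kappa}\le1/2$ and iterate. Then apply
\eqref{eq:within}, \eqref{eq:eps0} and \eqref{eq:dom}.
\end{proof}

\begin{theorem}\label{th:sat}
Let $n\ge1$, $r\ge0$, $0<U<\infty$ and $\nu\ge2$, and let
Assumptions~\ref{as:shape} and~\ref{as:noise} hold with $\kappa>2\nu+1$. For
suitable $K$ and $L$ depending only on $M,\alpha,\kappa,\nu$, the inputs satisfy
\eqref{eq:input}, and
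\[
\sup_k\E\,Q(k)^\nu<\infty,\qquad
\limsup_{k\to\infty}\E\,Q(k)^\nu\le C\cE(W)^{\nu/2}.
\]
In particular, if $\kappa>5$, the steady-state mean square estimation and
encirclement errors are at most $C\cE(W)$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the midpoint of the interval $(2\nu+1,\kappa)$, and let
$\mu\in(0,1]$ be chosen below. At the start of a block of level $\ell$, put
\[
\omega=\|\bx\|_{N_\ell}/D_\ell,\qquad
V=L^{\gamma\ell}\big(\omega^\kappa+\mu\one_{\{\ell\ge1\}}\big).
\]
Denote the values at the start of the next block by $\omega'$ and $V'$. Put
$\delta=\eps_{N_0}/D_0$. By \eqref{eq:N0},
$\eps_{N_\ell}/D_\ell\le\delta\le240K^{-3}$ for every $\ell$.

We first establish a drift inequality. In Case~1, \eqref{eq:norms} and
\eqref{eq:end} give $\omega'\le L^2(3\Delta+H)/D_\ell$. In Case~2 they give
$\omega'\le(3\omega+H/D_\ell)/L$, and this case occurs only if
$\omega+\Delta/D_\ell>1$. In either case,
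\[
L^{-\gamma\ell}V'\le
L^{2\kappa}\Big(\frac{3\Delta+H}{D_\ell}\Big)^\kappa
+\mu L^{-\gamma}\one_{\{\ell\ge1\}}
+L^{\gamma-\kappa}\Big(3\omega+\frac H{D_\ell}\Big)^\kappa
+\mu L^\gamma\Big(\omega+\frac\Delta{D_\ell}\Big)^\kappa .
\]
By Lemma~\ref{lem:est} there is $C_1\ge1$, independent of $K,L,\mu$, such that
\[
L^{-\gamma\ell}\E(V'\mid\cF_k)\le
C_1\big(L^{2\kappa}K^{-\kappa}+L^{\gamma-\kappa}+\mu L^\gamma\big)\omega^\kappa
+\vartheta+\mu L^{-\gamma}\one_{\{\ell\ge1\}},
\]
where $\vartheta=C_1L^{2\kappa}\delta^\kappa$. Choose $L\ge2$ with
$C_1L^{\gamma-\kappa}\le1/12$, and then $\mu$ with $C_1\mu L^\gamma\le1/12$.
Finally choose $K$ so large that $C_1L^{2\kappa}K^{-\kappa}\le1/12$,
$\vartheta\le\mu/8$, $\delta\le1$ and \eqref{eq:input} holds. Since
$L^{-\gamma}\le1/8$,
\begin{equation}\label{eq:drift}
\E(V'\mid\cF_k)\le V/4+\vartheta\one_{\{\ell=0\}} .
\end{equation}

Next we pass to deterministic times. Let $B_{\ell,k}\in\cF_k$ be the event that a
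block of level $\ell$ starts at time $k$. Put $f_\ell(k)=\E(V\one_{B_{\ell,k}})$,
with $f_\ell(k)=0$ for $k<0$. The predecessor of such a block has level $\ell+1$
or level $\ell^-=\max\{\ell-1,0\}$. For $k\ge1$, \eqref{eq:drift} therefore yields
\[
f_\ell(k)\le\tfrac14f_{\ell^-}(k-2N_{\ell^-})
+\tfrac14f_{\ell+1}(k-2N_{\ell+1})+\vartheta .
\]
Induction on $k$ gives $f_\ell(k)\le\max\{f_0(0),2\vartheta\}<\infty$ for all
$\ell$ and $k$. The finite number $\bar f=\sup_\ell\limsup_kf_\ell(k)$ then
satisfies $\bar f\le\bar f/2+\vartheta$, so $\bar f\le2\vartheta\le C\delta^\kappa$.

All blocks start at multiples of $2N_0$. If time $k$ lies in a block of level
$\ell$, there are thus at most $L^\ell$ possible starting times
$k'\in(k-2N_\ell,k]$. For $\ell=0$, H\"older's inequality gives
$\E(\|\bx(k')\|_{N_0}^\nu\one_{B_{0,k'}})\le D_0^\nu f_0(k')^{\nu/\kappa}$. For
$\ell\ge1$, on $B_{\ell,k'}$,
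\[
\|\bx(k')\|_{N_\ell}^\nu+\eps_{N_\ell}^\nu\le D_\ell^\nu(\omega^\kappa+2)
\le2\mu^{-1}D_0^\nu L^{(2\nu-\gamma)\ell}V .
\]
Write $f_\ell^*(k)$ for the maximum of $f_\ell$ on $(k-2N_\ell,k]$. Summing
\eqref{eq:within} over $\ell$ and $k'$ gives
\[
\E\,Q(k)^\nu\le C\Big(\eps_{N_0}^\nu+D_0^\nu f_0^*(k)^{\nu/\kappa}
+D_0^\nu\sum_{\ell\ge1}L^{(2\nu+1-\gamma)\ell}f_\ell^*(k)\Big).
\]
As $\gamma>2\nu+1$, the series converges uniformly in $k$. The right side is
therefore bounded, and its upper limit is at most
$C(\eps_{N_0}^\nu+D_0^\nu\delta^\nu+D_0^\nu\delta^\kappa)\le C\eps_{N_0}^\nu$.
Now use \eqref{eq:eps0} and \eqref{eq:dom}.
\end{proof}

\subsection{Optimality Analysis}

The lower bounds use the following condition in place of
Assumptions~\ref{as:shape} and~\ref{as:noise}.

\begin{assumption}\label{as:gauss}
We have $\bar\bu(k)=\bg(k)+\bg'(k)$, where the $\bg(k)$ are i.i.d.\ $\cN(0,wI)$
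with $w>0$. The sequence $\bg$, the sequence $\bm\eta$ and the pair
$(\bg',\bar\bX(0))$ are mutually independent.
\end{assumption}

We use the following standard properties of relative entropy
\cite{dupuis,tsybakov}. It obeys the chain rule, does not increase under
measurable maps, and is jointly lower semicontinuous under weak convergence. The
total variation distance is at most $(\KL/2)^{1/2}$ (Pinsker). For bounded
measurable $\psi$,
\begin{equation}\label{eq:DV}
\E\psi(X)-\log\E e^{\psi(X')}\le\KL(X\,\|\,X').
\end{equation}

\begin{lemma}[Shifting the target]\label{lem:shift}
Under Assumption~\ref{as:gauss}, fix a strategy and an estimate $\hat\bp(k)$
computed from the seed and the measurements up to time $k$. Put
$\be=\bar\bp(k)-\hat\bp(k)$. Let $\bm\theta(0),\dots,\bm\theta(k-1)$ be
deterministic inputs, and let $\bh(j)$ be the positions that they produce in
\eqref{eq:model} from the zero state. Then
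\begin{equation}\label{eq:shift}
\KL\big(\be\,\|\,\be-\bh(k)\big)\le
\sum_{j<k}\frac{\|\bm\theta(j)\|^2}{2w}
+\frac1{2\sigma}\sum_{j\le k}\sum_{i=1}^n
\E\big(2\bq_i(j)^\top\bh(j)-\|\bh(j)\|^2\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi$ consist of $\bg'$, $\bar\bX(0)$ and the seed. Restrict $\bg$ to times
before $k$, and $y$ to times up to $k$. Let $P_0$ be the law of $(\Xi,\bg,y)$ and
$P_1$ the law of $(\Xi,\bg-\bm\theta,y)$. Regard $\bq_i(j)$ and $\be$ as functions
on this common sample space, computed from \eqref{eq:model} and the strategy.

Under $P_1$, the second coordinate is Gaussian with mean $-\bm\theta$ and is
independent of $\Xi$. Given the first two coordinates and the earlier
measurements, the $y_i(j)$ are independent Gaussians of variance $\sigma$. Their
means are $\|\bq_i(j)\|^2$ under $P_0$ and $\|\bq_i(j)-\bh(j)\|^2$ under $P_1$. By
the chain rule, the right side of \eqref{eq:shift} is the relative entropy of
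$P_0$ with respect to $P_1$. The law of $\be$ under $P_1$ is that of
$\be-\bh(k)$ under $P_0$, which proves the claim.
\end{proof}

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:gauss} hold. There is an absolute constant $c>0$ such that,
for all $n,r,U,w,\sigma$ and every shape with $\|\bzeta_i(k)\|\le r$, every strategy
satisfies $J\ge c\,\cE(w)$.
\end{theorem}

\begin{proof}
We may assume $J<\infty$, and we treat the three terms of \eqref{eq:E} in turn. The
vector $\be_1(k+1)+\bg(k)/2$ is independent of $\bg(k)$. Hence $J\ge3w/4$.

Next let $U<\infty$. If $w<U^2$, then $w^4/U^6<w$ and there is nothing to add.
Otherwise put $N=\lfloor w/U^2\rfloor\ge w/(2U^2)$. The error $\be_1(k+N)$ is the sum
of three vectors. The first is $-\sum_{l<N}(N-l-\frac12)\bg(k+l)$, with second moment
at least $3wN^3/4$. The second is the contribution of $\bu_1(k),\dots,\bu_1(k+N-1)$,
with norm at most $UN^2/2\le(wN^3)^{1/2}/2$. The third is independent of the first.
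Thus $J^{1/2}\ge\frac12(\sqrt3-1)(wN^3)^{1/2}$, and $J\ge cw^4/U^6$.

For the last term, apply Lemma~\ref{lem:shift} with $\hat\bp=\bp_1-\bzeta_1$, so that
$\be=-\be_1(k)$. Put $\bar J=2J\ge w$, $h=4\bar J^{1/2}$ and
\[
N=\big\lceil(128\bar J/w)^{1/3}\big\rceil\le7(\bar J/w)^{1/3}.
\]
Take $k$ so large that $\E\|\be_i(j)\|^2<\bar J$ for all $i$ and all $j\ge k-N$. Let
$\bm\theta$ be a fixed vector of length $2h/N^2$ during the last $N$ steps before $k$,
and zero earlier. Then $\|\bh(k)\|=h$, $\|\bh(j)\|\le h$, and $\bh(j)=0$ for
$j\le k-N$. Using $\E\|\bq_i(j)\|^2\le2r^2+2\bar J$, we obtain
\[
\KL\big(\be\,\|\,\be-\bh(k)\big)
\le\frac{2h^2}{wN^3}+\frac{nN}{2\sigma}\big(16(r^2+\bar J)h^2+2h^4\big)
\le\frac14+\frac{384\,nN\bar J(r^2+\bar J)}\sigma .
\]
Suppose that the left side is at most $1/2$. By Pinsker's inequality,
\[
\Pr(\|\be\|<h/2)\le\Pr(\|\be-\bh(k)\|<h/2)+\tfrac12
\le\Pr(\|\be\|\ge h/2)+\tfrac12 .
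\]
Then $\Pr(\|\be\|\ge h/2)\ge1/4$ and $\E\|\be\|^2\ge h^2/16=\bar J$, a contradiction.
Hence $nN\bar J(r^2+\bar J)\ge\sigma/1536$, and so
\[
\bar J^{4/3}(r^2+\bar J)\ge c\,w^{1/3}\sigma/n .
\]
If $\bar J\ge r^2$, this gives $J\ge c(\sigma/n)^{3/7}w^{1/7}$. Otherwise it gives
$J\ge c(\sigma/n)^{3/4}w^{1/4}r^{-3/2}$.
\end{proof}

\begin{corollary}\label{cor:mix}
Let Assumption~\ref{as:shape} hold and let $\E\|\bar\bX(0)\|^6<\infty$. Suppose that
$\bar\bu$, $\bm\eta$ and $\bar\bX(0)$ are independent, and that the $\bar\bu(k)$ are
i.i.d.\ mixtures of centered Gaussians with covariances between $wI$ and $\beta wI$,
as in \cite{liu25}. Then
\[
c\,\cE(w)\le J^*\le C\,\cE(w),
\]
where $c$ is absolute and $C$ depends only on $M$, $\alpha$ and $\beta$.
\end{corollary}

\begin{proof}
Subtracting $wI$ from each covariance realizes the law of $\bar\bu$ as in
Assumption~\ref{as:gauss}. Assumption~\ref{as:noise} holds with $\kappa=6$ and
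$W=C\beta w$. Apply Theorems~\ref{th:free}--\ref{th:lower}.
\end{proof}

We now determine the constant for a weakly maneuvering target. If the shape is
periodic, we may take $M$ to be a period. Define
\[
F(k)=\frac4\sigma\sum_{i=1}^n\bzeta_i(k)\bzeta_i(k)^\top,\qquad
F=\frac1M\sum_{k=0}^{M-1}F(k).
\]
Under Assumption~\ref{as:shape}, $F$ is positive definite when $r>0$.

\begin{theorem}\label{th:exact}
Fix $n\ge1$, $r>0$, $\sigma>0$, $U\in(0,\infty]$ and a periodic shape satisfying
Assumption~\ref{as:shape}. Let Assumption~\ref{as:gauss} hold with $\bg'=0$, and let
$\E\|\bar\bX(0)\|^{10}<\infty$. Then
\[
\lim_{w\to0}\ w^{-1/4}J^*=\sqrt2\,\tr F^{-3/4}.
\]
\end{theorem}

\begin{proof}
Put $\lambda=w^{1/4}$. In this proof, constants may depend on all the fixed data and
on the test functions, but not on $\lambda$. Integrals are over $[0,\infty)$. For an
eigenvalue $f$ of $F$, let $a_f=f^{1/4}/\sqrt2$,
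$\Phi_*(s)=e^{-a_fs}\cos a_fs$ and $\Psi_*(s)=a_f^{-1}e^{-a_fs}\sin a_fs$.
Differentiation gives $(\Phi_*'')^2+f\Phi_*^2=4a_f^4e^{-2a_fs}$ and
$\Psi_*^2+(\Psi_*'')^2/f=a_f^{-2}e^{-2a_fs}$. Therefore
\begin{equation}\label{eq:var}
\Big(\int(\Phi_*'')^2+f\Phi_*^2\Big)^{-1}
=\int\Psi_*^2+\frac{(\Psi_*'')^2}f=\sqrt2f^{-3/4}.
\end{equation}

\emph{Lower bound.} Take a sequence $\lambda\to0$ and strategies for which
$J/\lambda$ has a finite limit. For each $\lambda$ choose $k\ge\lambda^{-2}$ such that
$\E\|\be_i(j)\|^2\le J+\lambda^2$ for all $i$ and all $j\ge k/2$. Along a subsequence,
$-\lambda^{-1/2}\be_1(k)$ converges in law to a vector $\be_\infty$, and
$\E\|\be_\infty\|^2\le\lim J/\lambda$.

Let $\bd$ be a unit eigenvector for $f$, and put $X=\bd^\top\be_\infty$. Let $\Phi$ be
smooth on $[0,\infty)$ with bounded support and $\Phi(0)=1$. For $\beta\in\R$, apply
Lemma~\ref{lem:shift} with $\hat\bp=\bp_1-\bzeta_1$ and
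$\bm\theta(k-1-l)=\beta\lambda^{5/2}\Phi''(\lambda l)\bd$. Then
\[
\bh(k-j)=\beta\lambda^{5/2}\sum_{l\ge j}(l-j+\tfrac12)\Phi''(\lambda l)\,\bd
=\beta\lambda^{1/2}\big(\Phi(\lambda j)+O(\lambda)\big)\bd,
\]
and $\bh(k-j)=0$ for $j>C/\lambda$. The first sum in \eqref{eq:shift} tends to
$\frac12\beta^2\int(\Phi'')^2$. At the relevant times, $\bq_i-\bzeta_i$ is
$O(\lambda^{1/2})$ in $L^2$. The second term in \eqref{eq:shift} is thus
\[
\tfrac12\beta^2\lambda\sum_{j}\bd^\top F(k-j)\bd\ \Phi(\lambda j)^2+o(1),
\]
which tends to $\frac12\beta^2f\int\Phi^2$ by periodicity. With
$\mathcal I=\int(\Phi'')^2+f\Phi^2$, lower semicontinuity gives
$\KL(X\,\|\,X-\beta)\le\beta^2\mathcal I/2$ for every $\beta$.

Let $\psi(x)=\mathcal I\,T\tanh(x/T)$ with $T>0$. Apply \eqref{eq:DV} to $\beta\psi$
and expand at $\beta=0$. Since $\psi$ and its derivatives are bounded, the terms of
order $\beta^2$ give
\[
\E\psi'(X)-\tfrac12\Var\psi(X)\le\mathcal I/2 .
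\]
Here $\Var\psi(X)\le\mathcal I^2\E X^2$, and $\E\psi'(X)\to\mathcal I$ as $T\to\infty$.
Hence $\E X^2\ge1/\mathcal I$. Let $\Phi$ run through smooth truncations of $\Phi_*$ and
sum over an orthonormal eigenbasis. By \eqref{eq:var},
$\lim J/\lambda\ge\sqrt2\tr F^{-3/4}$.

\emph{Upper bound.} Use the design of Theorem~\ref{th:sat} with $\nu=4$ and
$\kappa=10$, or that of Theorem~\ref{th:free} with $\kappa=4$ if $U=\infty$. Here $W$ is
a constant multiple of $w$, so $\cE(W)=O(\lambda)$. By \eqref{eq:N0} and
\eqref{eq:eps0}, $N_0\ge c/\lambda$.

Let $\rho=\lambda^{1/4}$. Below we define causal vectors $\hat\ba(k)$ with
$\|\hat\ba(k)\|\le\rho$, equal to zero at early and negative times. Add
$\hat\ba(k)-2\hat\ba(k-1)+\hat\ba(k-2)$ to every guardian's input. By
\eqref{eq:model}, this adds the offset
\[
\bo(k)=\tfrac12\big(\hat\ba(k-1)+\hat\ba(k-2)\big)
\]
to every position. For small $\lambda$ we have $4\rho\le U/4$ and $\rho\le r/K$, so the
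input bound and \eqref{eq:R} still hold. Hence Lemma~\ref{lem:est} and the bounds on
$Q$ remain valid. For all large $k$, $Q(k)$ is therefore $O(\lambda^{1/2})$ in $L^4$, and
\begin{equation}\label{eq:slow}
\ba(k+1)-\ba(k)=\tfrac12\big(\bb(k)+\bb(k+1)\big)=O(\lambda^{3/2})\quad\text{in }L^2 .
\end{equation}
All estimates below are for large $k$.

By \eqref{eq:meas}, $Y_i=(\bp_i-\bp_c)^\top\ba-\frac12\|\ba\|^2-\frac12\eta_i$, and
$\|\bp_i-\bp_c-\bzeta_i\|\le CQ+\rho$. The team can compute
\begin{equation}\label{eq:T}
\bm T(k)=\bp_c+\frac4\sigma F^{-1}\sum_i\bzeta_iY_i
=\bar\bp(k)+\bm n(k)+\big(F^{-1}F(k)-I\big)\ba(k)+\bm\varrho(k).
\end{equation}
The vectors $\bm n(k)=-\frac2\sigma F^{-1}\sum_i\bzeta_i\eta_i$ are independent and
centered, with covariance $F^{-1}F(k)F^{-1}$. The remainder satisfies
$\|\bm\varrho\|\le C(Q^2+\rho Q)$, so it is $O(\lambda^{3/4})$ in $L^2$.

We filter $\bm T$ coordinatewise in an eigenbasis of $F$. For the coordinate with
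eigenvalue $f$, choose a smooth $\Psi$ on $[0,\infty)$ with bounded support and with
$\Psi(s)=s$ near $0$. Put $\psi_j=\Psi(\lambda j)/\lambda$ and
\[
\Gamma_j=-(\psi_{j+1}-2\psi_j+\psi_{j-1}),\qquad
\hat p(k)=\sum_{j\ge1}\Gamma_jT(k-j).
\]
Then $\Gamma_j=-\lambda\Psi''(\lambda j)+O(\lambda^2)$, and $\Gamma_j=0$ for
$j>C/\lambda$. In particular, $\sum|\Gamma_j|=O(1)$ and
$\sum|\Gamma_{j+1}-\Gamma_j|=O(\lambda)$. For small $\lambda$ we have $\psi_0=0$,
$\psi_1=1$ and $\Gamma_1=0$. Two summations by parts and \eqref{eq:model} give
\[
\bar p(k)-\sum_{j\ge1}\Gamma_j\bar p(k-j)
=\sum_{j\ge1}\psi_j\,\frac{\bar u(k-j)+\bar u(k-j-1)}2 .
\]
This variable is centered with variance $\lambda(\int\Psi^2+o(1))$. The filtered
$\bm n$ is independent of it and, by periodicity, has variance
$\lambda(f^{-1}\int(\Psi'')^2+o(1))$ in this coordinate. The periodic sequence
$F^{-1}F(k)-I$ has zero mean and hence bounded partial sums. Summation by parts and
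\eqref{eq:slow} show that the third term of \eqref{eq:T} contributes
$O(\lambda^{3/2})$ in $L^2$. The last term contributes $O(\lambda^{3/4})$. Summing over
the three coordinates,
\begin{equation}\label{eq:fine}
\E\|\bar\bp(k)-\hat\bp(k)\|^2\le
\lambda\sum_f\int\Big(\Psi^2+\frac{(\Psi'')^2}f\Big)+o(\lambda).
\end{equation}

Once the filter has enough data, let $\hat\ba(k)$ be the projection of
$\hat\bp(k)-\bp_c(k)$ onto the ball of radius $\rho$ about $0$. Then
\[
\|\hat\ba-\ba\|\le\|\hat\bp-\bar\bp\|+\max\{\|\ba\|-\rho,0\}
\le\|\hat\bp-\bar\bp\|+Q^2/\rho,
\]
and $Q^2/\rho$ is $O(\lambda^{3/4})$ in $L^2$. The error $\be_i$ equals $\bo-\ba$ plus
the position component of $\bS$. That component vanishes unless $\eps_{N(k)}>r/K$, so
its norm is at most $CQ^2$, which is $O(\lambda)$ in $L^2$. Together with
\eqref{eq:slow}, this shows that $J$ is bounded by the right side of \eqref{eq:fine}.

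Finally, $\Psi_*(0)=0$ and $\Psi_*'(0)=1$. Thus $\Psi_*$ differs from any admissible
$\Psi$ by an element of $H_0^2(0,\infty)$, and it is an $H^2$ limit of admissible
functions. By \eqref{eq:var}, $\limsup J^*/\lambda\le\sqrt2\tr F^{-3/4}$.
\end{proof}

\section{Examples}

The numbers in this section are evaluations of the formulas above. No simulation or
flight test is reported.

\textbf{The vibrating string.} With $\theta=\pi k/24$, the shape used in
\cite{liu25} is
\[
\bzeta(k)=0.9\,\big(\sin\theta,\ \cos\theta,\ \tfrac15\cos3\theta\big)^\top .
\]
Over a period it has mean zero and second moment matrix
$0.81\diag(\frac12,\frac12,\frac1{50})$. With $r=0.9\sqrt{1.04}$,
Assumption~\ref{as:shape}(a) holds with $M=48$ and $\alpha=1/52$, even for $n=1$.
Part (b) holds for $U$ large enough, since a sampled sinusoid of frequency below $\pi$
is produced by a sinusoidal input. So one guardian can fly this curve around the target
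with bounded mean square error. For the AS pair with $\sigma=0.1$, we have
$F=\diag(32.4,32.4,1.296)$. For the target of Theorem~\ref{th:exact}, the limit of
$w^{-1/4}J^*$ is then approximately $1.37$.

\textbf{The best shape.} Since $\tr F\le4nr^2/\sigma$, convexity gives
\[
\sqrt2\tr F^{-3/4}\ge3\sqrt2\,\Big(\frac{3\sigma}{4nr^2}\Big)^{3/4}.
\]
For $n=1$, equality is attained by the spherical curve
\[
\bz(k)=\Big(a_+\cos\theta+a_-\cos3\theta,\ \ a_+\sin\theta-a_-\sin3\theta,\ \
\sqrt{2/3}\,\sin2\theta\Big)^\top,\qquad a_\pm=\tfrac12\big(1\pm3^{-1/2}\big),
\]
which has unit norm, mean zero and second moment matrix $I/3$. For $r=0.9$ and
$\sigma=0.1$, the constant is approximately $0.71$. As $w\to0$, one guardian on this
curve thus attains about half the least mean square error possible for two guardians on
the vibrating string.

\textbf{Interception.} The two expressions in the minimum in $\cE(w)$ are equal at
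$r_*=(\sigma/n)^{3/14}w^{1/14}$, where their value is $r_*^2$. By
Theorem~\ref{th:lower} with $r=0$, no strategy keeps all guardians at a steady-state root
mean square distance below $cr_*$ from the target, however small the commanded radius.
Under the hypotheses of Corollary~\ref{cor:mix}, a distance of order $r_*$ is attained
whenever $w+w^4/U^6\le r_*^2$.

\section{Conclusions}

One noisy range sensor suffices to estimate and encircle a target with martingale
difference acceleration, provided that the shape is persistently non-coplanar and leaves
half of the input free. Two moments of the acceleration are enough for unconstrained
inputs, and a moment above five is enough under a hard bound. For the Gaussian-mixture
targets of Corollary~\ref{cor:mix}, the optimal encirclement error has the order
\eqref{eq:E}. For periodic shapes of positive radius and weak isotropic Gaussian
maneuvers, its constant is also determined. The design constants $K$, $L$ and $N_*$ given
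by our proofs are large and would need tuning in practice, and no convergence rate is
claimed under a hard bound. The exact constant for interception, and a design that does
not use the noise levels, are left open.

\end{document}
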